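\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\GF}{\ensuremath{\mathrm{GF}_2}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\bigsqcap}{\mathop{\vcenter{\hbox{\Large$\sqcap$}}}\displaylimits}

\title{Ontology-Mediated Querying on Databases of\\
Bounded Cliquewidth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz, Sabellek, and Schulze proved upper and lower bounds for evaluating
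ontology-mediated queries (OMQs) on databases of cliquewidth $k$. We give a
short proof of these bounds. Given a $k$-expression for the database, one
elimination procedure yields all three of their fixed-parameter linear
running times: for \ALCI{} with atomic queries, for \ALCI{} with unions of
conjunctive queries, and for the guarded two-variable fragment \GF{} with
atomic queries. The second of these improves. One encoding of 3SAT yields
both of their double exponential lower bounds, assuming that 3SAT on $n$
variables cannot be solved in time $2^{n^{o(1)}}$. The lower bound for \ALC{}
with conjunctive queries now holds on databases of cliquewidth~2 and
treewidth~1.
\end{abstract}

\section{Introduction}

An ontology-mediated query (OMQ) $Q=(\Omc,q)$ asks for the answers to a query
$q$ that hold in every model of a database $\Dmc$ and an ontology $\Omc$. For
description logics such as \ALC{} and \ALCI, this problem is
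\textsc{coNP}-hard in the size of $\Dmc$, even for atomic queries (AQs).
Bounding the cliquewidth of $\Dmc$ makes it tractable. Lutz, Sabellek, and
Schulze~\cite{LSS} determined how the running time then depends on $Q$. Their
main result, Theorems~1--4 of~\cite{LSS}, says that the dependence is single
exponential for \ALCI{} with AQs. It becomes double exponential if we admit
conjunctive queries (CQs) or their unions (UCQs), and also if we keep AQs and
pass to the guarded two-variable fragment \GF. The lower bounds assume the
exponential time hypothesis (ETH).

The aim of this paper is to give a simpler proof of these four theorems.
Figure~\ref{fig:overview} lists what we obtain. As in~\cite{LSS}, the upper
bounds assume that a $k$-expression for $\Dmc$ is supplied.

The original proof uses three bottom-up dynamic programs, each with its own
representation of models and its own correctness proof. For UCQs, it first
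passes to tree-extended models and moves the tree-shaped parts of all
contractions of the query into the ontology. We go in the opposite direction
and push the query \emph{down} the $k$-expression, since each cliquewidth
operator is undone by a substitution in a UCQ. At a leaf we simply continue:
the elements that the ontology demands are built by the same operators, with
three more labels. Thus one elimination procedure handles both the database and
the anonymous part of a model, and tree-shaped queries need no analysis. The
resulting theorem for $(\ALCI,\text{UCQ})$ contains the bound for AQs as a
special case, and the bound for \GF{} follows by a reduction. It also improves
the bound $2^{|\Omc|\cdot k^{O(|q|\log|q|)}}\cdot|\Dmc|$ of~\cite{LSS}.

The original lower bounds go through the sparsification lemma and a hardness
result for list coloring on graphs of cliquewidth~2. We encode 3SAT directly,
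using one concept inclusion. The database is a clique for \GF{} and a star
with loops for \ALC{} with CQs. The star lowers the cliquewidth needed
in~\cite{LSS} from~3 to~2. It also provides the conditional lower bound for
$(\ALC,\text{(U)CQ})$ on bounded treewidth, a case marked open in the arXiv
version of~\cite{LSS}.

Apart from textbook facts, we import one result, which~\cite{LSS} uses as
well: satisfiability of \GF{} sentences is in \textsc{ExpTime}~\cite{Graedel}.
We need it only in Section~\ref{sec:gf}. We do not revisit the supplementary
results of~\cite{LSS} on functional roles and on algorithms for bounded
treewidth.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|}
\hline
 & Time, given a $k$-expression
 & No time $2^{2^{o(|Q|)}}\cdot\mn{poly}(|\Dmc|)$ on\\\hline\hline
$(\ALC(\Imc),\text{AQ})$ & $2^{O(|\Omc|\cdot k)}\cdot|\Dmc|$ & ---\\\hline
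$(\ALC(\Imc),\text{(U)CQ})$
 & $2^{O(|\Omc|\cdot k)+k^{O(|q|)}}\cdot|\Dmc|$ \ $(k\ge2)$
 & cliquewidth 2 and treewidth 1\\\hline
$(\GF,\text{AQ})$ & $2^{2^{O(|\Omc|)}\cdot k^2}\cdot|\Dmc|$
 & cliquewidth 2\\\hline
\end{tabular}
\caption{The bounds proved here. The last column assumes that 3SAT cannot be
solved in time $2^{n^{o(1)}}$, which follows from ETH.}
\label{fig:overview}
\end{figure}

\smallskip
\textbf{Related Work.}
The closest work is~\cite{LSS}, which contains the only earlier proof of these
bounds that we know of. We keep its ideas of tracking labeled subqueries, of
describing \GF{} models by two types and the atoms between them, and of
comparing binary codes with an OMQ of logarithmic size. Our other tools also
have precedents. Translating formulas backwards through cliquewidth operators
is a standard technique~\cite{CE,CMR}. Infinite cliquewidth expressions appear
in~\cite{Courcelle}, and Feller et al.~\cite{FLOR} use them, with recursive
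definitions, to prove decidability of querying under existential rules. The
view of OMQs as forbidden pattern problems is from~\cite{BCLW}, and
elimination procedures go back to Pratt~\cite{Pratt}. In the lower bounds, we
select one literal per clause as in Karp's reduction to
\textsc{Clique}~\cite{Karp}, encode literals by incomparable sets as
in~\cite{Foucaud}, and compare bits by query paths in the tradition
of~\cite{Lutz}.

Two preprints of October 2026 report $2^{o(n)}$-time algorithms for 3SAT,
which would refute ETH~\cite{Anthropic,OpenAI}. According to~\cite{Molter},
they save no fixed power in the exponent. We therefore state the lower bounds
under the weaker assumption given in Figure~\ref{fig:overview}. The reductions
of~\cite{LSS} support this assumption too.

\section{Preliminaries}

\textbf{Description Logics.}
A \emph{role} is a role name $r$ or its inverse $r^-$, and $r^-(x,y)$ stands
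for $r(y,x)$. \ALCI-concepts are built from concept names using $\neg$,
$\sqcap$, $\sqcup$, $\exists r.C$, and $\forall r.C$, with $r$ a role. In
\ALC, inverses are not allowed. An \emph{ontology} in these logics is a finite
set of inclusions $C\sqsubseteq D$, with the usual semantics~\cite{BHLS}. A
\emph{database} is a finite set of facts $A(c)$ and $r(c,c')$, and constants
are interpreted as themselves.

A \GF-ontology is a finite set of first-order sentences over concept and role
names that use only the variables $x,y$. Every quantifier has the form
$\exists\bar y\,(\alpha\wedge\psi)$, where the \emph{guard} $\alpha$ is an
atom containing the nonempty tuple $\bar y$ and all free variables of $\psi$.
Equality may occur only as a guard. We treat
$\forall\bar y\,(\alpha\rightarrow\psi)$ as an abbreviation.

\smallskip
\textbf{Ontology-Mediated Querying.}
A \emph{CQ} is a nonempty conjunction of atoms $A(x)$ and $r(x,y)$ in which all
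variables other than the listed answer variables are existentially quantified.
It is \emph{Boolean} if it has no answer variables. A \emph{UCQ} is a
disjunction of CQs with the same answer variables, and an \emph{AQ} has the
form $A(x)$. We write $\Dmc,\Omc\models q(\bar c)$ if $q(\bar c)$ holds in all
models of $\Dmc$ and $\Omc$. \emph{Evaluating} the OMQ $(\Omc,q)$ means
deciding this, given $\Dmc$ and $\bar c$. The language
$(\mathcal L,\mathcal Q)$ consists of the OMQs with ontology from $\mathcal L$
and query from $\mathcal Q$.

The \emph{size} $|X|\ge1$ of an object $X$ is its number of symbols. Each name
and each variable counts as one symbol, as in the size estimates in the proofs
of~\cite{LSS}. Running times refer to a RAM.

\smallskip
\textbf{Cliquewidth.}
Labels $i$ are represented by concept names $L_i$ that occur in no OMQ. A
\emph{$k$-expression} is a term over the following operators, with labels
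from $\{1,\dots,k\}$ and $i\ne j$:
\begin{itemize}
\item $\iota(\Bmc)$ is a database $\Bmc$ with a single constant, which has
exactly one label and may have loops;
\item $\oplus$ is disjoint union;
\item $\alpha^r_{i,j}$ adds $r(c,c')$ for all $c$ labeled $i$ and $c'$ labeled
$j$;
\item $\rho_{i\to j}$ replaces label $i$ by label $j$.
\end{itemize}
We write $\alpha^{r^-}_{i,j}$ for $\alpha^r_{j,i}$. The \emph{cliquewidth} of
$\Dmc$ is the least $k$ such that some $k$-expression evaluates to $\Dmc$, up
to labels. In all upper bounds, the input includes a $k$-expression $s_0$ for
$\Dmc$ with $O(|\Dmc|)$ subexpressions. This is the convention of~\cite{LSS}.

\section{Upper Bounds and Algorithms}

We first give the elimination procedure, which involves no ontologies. We then
apply it to \ALCI, and finally reduce \GF{} to \ALCI.

\subsection{Avoiding Patterns}

Fix a finite set of labels. A \emph{structure} is a set of facts, possibly
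empty or infinite, in which every element has exactly one label. The operators
above apply to structures without change. We use $o$ for a unary operator
$\alpha^r_{i,j}$ or $\rho_{i\to j}$.

A \emph{grammar} $\Gamma$ is a finite set of rules of the forms
\[
X\to\iota(\Bmc),\qquad X\to Y\oplus Z,\qquad X\to o(Y),
\]
where $X,Y,Z$ are \emph{nonterminals}. A \emph{derivation} of $X$ is a finite
or infinite tree whose nodes carry rules. The root carries a rule for $X$, and
the children of a node carry rules for the nonterminals on its right-hand
side. Each leaf has its own copy of its database $\Bmc$. For a derivation
$\tau$, put $\Imc_0(\tau)=\emptyset$, and obtain $\Imc_{n+1}(\tau)$ by
applying the operator at the root to the structures $\Imc_n(\tau')$ of the
immediate subtrees $\tau'$. The operators are monotone, so these structures
form a chain. We say that $X$ \emph{generates} their union $\Imc(\tau)$. The
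operators commute with unions of chains, so $\Imc(\tau)$ is the result of
applying the root operator to the structures $\Imc(\tau')$.

A \emph{pattern} is a Boolean CQ that may use labels, viewed as a set of
atoms. Its \emph{components} are its connected components. A structure
\emph{avoids} a set $G$ of patterns if it satisfies none of them. To rewrite
$G$ through an operator $o$, substitute in every pattern
\begin{align*}
r(x,y)&\mapsto r(x,y)\vee(L_i(x)\wedge L_j(y))
  &&\text{if }o=\alpha^r_{i,j},\\
L_j(x)&\mapsto L_j(x)\vee L_i(x),\quad L_i(x)\mapsto\mn{false}
  &&\text{if }o=\rho_{i\to j},
\end{align*}
for all variables $x,y$. Multiply out, and discard the disjuncts that contain
$\mn{false}$ or give some variable two different labels. Let $o^{-1}(G)$ be
the resulting set of patterns. The substitutions are just the definitions of
the operators, which gives the first of the following facts. The other two are
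immediate.
\begin{enumerate}
\item[(F1)] $o(\Imc)$ avoids $G$ iff $\Imc$ avoids $o^{-1}(G)$.
\item[(F2)] If all patterns in $G$ are connected, then $\Imc\oplus\Jmc$ avoids
$G$ iff both $\Imc$ and $\Jmc$ do.
\item[(F3)] Say that $G$ \emph{blocks} $H$ if $G$ contains a component of each
pattern in $H$. If $P$ contains all components of patterns in $H$, then $\Imc$
avoids $H$ iff $\Imc$ avoids some $G\subseteq P$ that blocks $H$.
\end{enumerate}
A set $P$ of connected patterns is \emph{closed} if, for every $o$, it contains
all components of patterns in $o^{-1}(P)$.

\begin{lemma}\label{lem:elim}
Let $F$ be a set of patterns and $P$ a closed set that contains their
components. Suppose that $F\cup P$ has at most $N$ patterns, each of size at
most $N$. Given $F$, $P$, a grammar $\Gamma$, and a nonterminal $X_0$, one can
decide in time $2^{O(N)}\cdot|\Gamma|$ whether $X_0$ generates a structure that
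avoids $F$.
\end{lemma}

\begin{proof}
Consider the pairs $(X,G)$ with $X$ a nonterminal and $G\subseteq P$. A set
$W$ of pairs \emph{supports} $(X,G)$ if $\Gamma$ has a rule
\begin{itemize}
\item $X\to\iota(\Bmc)$ such that $\Bmc$ avoids $G$, or
\item $X\to Y\oplus Z$ such that $(Y,G),(Z,G)\in W$, or
\item $X\to o(Y)$ such that $(Y,G')\in W$ for some $G'$ that blocks
$o^{-1}(G)$.
\end{itemize}
Start with the set $W$ of all pairs, and repeatedly delete a pair that $W$ does
not support. We claim that $(X,G)$ survives iff $X$ generates a structure that
avoids $G$. By (F3), it then suffices to check whether $(X_0,G)$ survives for
some $G$ that blocks $F$.

For `if', the set of pairs with the stated property supports each of its
members: take the rule at the root of a witnessing derivation and apply
(F1)--(F3). Hence no member of this set is ever deleted.

For `only if', fix for each surviving pair a rule and surviving pairs that
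support it. Unfolding these choices from $(X,G)$ gives a derivation $\tau$ in
which every node is annotated with a pair. For every subtree $\tau'$, with
root annotated $(Y,H)$, the structure $\Imc_n(\tau')$ avoids $H$. This is
trivial for $n=0$, and (F1)--(F3) give the step from $n$ to $n+1$. A match of a
pattern in $\Imc(\tau)$ uses finitely many facts and so lies in some
$\Imc_n(\tau)$. Thus $\Imc(\tau)$ avoids $G$.

For the running time, $o^{-1}(G)$ has at most $N2^N$ patterns, and each rule
offers at most $4^N$ possible supports. All of these can therefore be listed in
time $2^{O(N)}\cdot|\Gamma|$. If every pair keeps a count of its remaining
supports, the deletions take time linear in the length of this list.
\end{proof}

\subsection{\texorpdfstring{\ALCI}{ALCI} with AQs and UCQs}

\begin{theorem}\label{thm:alci}
Let $(\Omc,q)\in(\ALCI,\mathrm{UCQ})$, where $q$ consists of $m$ CQs, each of
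size at most $\ell$ and with at most $v$ variables. Given a $k$-expression for
$\Dmc$, this OMQ can be evaluated on $\Dmc$ in time
\[
2^{O(|\Omc|\cdot k)+m\cdot 2^{O(\ell)}\cdot k^v}\cdot|\Dmc|.
\]
In particular, the time is $2^{O(|\Omc|\cdot k)}\cdot|\Dmc|$ for AQs, and
$2^{O(|\Omc|\cdot k)+k^{O(|q|)}}\cdot|\Dmc|$ for UCQs when $k\ge2$.\footnote{The
UCQ bound of~\cite{LSS} also has $k$ as the base of a power and must be read
with $k\ge2$. The general bound covers $k=1$.}
\end{theorem}

We may assume that $q$ is Boolean. For each answer variable $x_i$ with
candidate answer $c_i$, take a fresh concept name $E_i$, add $E_i(x_i)$ to
every CQ, add $E_i(c_i)$ to the leaf of $s_0$ that introduces $c_i$, and
quantify $x_i$. This preserves entailment, since a countermodel can interpret
$E_i$ as $\{c_i\}$, and it increases $\ell$ by a constant factor. We may also
assume, at linear cost, that $\Omc=\{\top\sqsubseteq C_0\}$ with negation
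applied only to concept names.

Let $\mn{sub}$ be the set of subconcepts of $C_0$. A \emph{type} is a set
$t\subseteq\mn{sub}$ that contains $C_0$, both conjuncts of each of its
conjunctions, a disjunct of each of its disjunctions, and no pair $A,\neg A$.
Introduce fresh concept names $A_C$ and $\overline A_C$ for $C\in\mn{sub}$. The
\emph{$t$-facts} of an element $d$ are
\[
A(d)\text{ for concept names }A\in t,\qquad
A_C(d)\text{ for }C\in t,\qquad
\overline A_C(d)\text{ for }C\in\mn{sub}\setminus t.
\]
Let $F$ consist of the CQs in $q$ and the patterns
\begin{equation}\label{eq:edge}
\{A_{\forall r.C}(x),\ r(x,y),\ \overline A_C(y)\}
\qquad\text{for }\forall r.C\in\mn{sub}.
\end{equation}

Types take care of the Boolean connectives and $F$ of the universal
restrictions. The grammar will supply witnesses for the existential ones. It
has nonterminals $X_s$ for the subexpressions $s$ of $s_0$ and $X_C$ for
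$C\in\mn{sub}$, and it uses three new labels $\mn{parent}$, $\mn{child}$, and
$\mn{done}$.

Let $\Bmc$ be a database with a single constant $c$, labeled $i$, and let $t$
be a type with existential restrictions
$\exists r_1.C_1,\dots,\exists r_n.C_n$. Obtain $\Bmc_t$ from $\Bmc$ by adding
the $t$-facts of $c$ and changing its label to $\mn{parent}$. Put
\[
e_0=\iota(\Bmc_t),\qquad
e_j=\rho_{\mn{child}\to\mn{done}}
 \bigl(\alpha^{r_j}_{\mn{parent},\mn{child}}(e_{j-1}\oplus X_{C_j})\bigr),
\qquad
e(\Bmc,t)=\rho_{\mn{parent}\to i}(e_n).
\]
We say that $t$ \emph{fits} $\Bmc$ if there is no $A(c)\in\Bmc$ with
$\neg A\in t$. The grammar $\Gamma$ has the rules
\begin{align*}
X_s&\to X_{s_1}\oplus X_{s_2} &&\text{if }s=s_1\oplus s_2,\\
X_s&\to o(X_{s'}) &&\text{if }s=o(s'),\\
X_s&\to e(\Bmc,t) &&\text{if $s=\iota(\Bmc)$ and the type $t$ fits }\Bmc,\\
X_C&\to e(\{L_{\mn{child}}(c)\},t) &&\text{if the type $t$ contains }C.
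\end{align*}
Nested right-hand sides are split using auxiliary nonterminals. The grammar can
be written down in time $2^{O(|\Omc|)}\cdot|\Dmc|$.

A derivation of $X_{s_0}$ chooses a type $t_d$ for each element $d$. To see
what it generates, follow $d$ upwards from its leaf. Inside its own term
$e(\Bmc,t_d)$, it is the only element labeled $\mn{parent}$. If $d$ is a
constant of $\Dmc$, it then gets its original label and passes through the
operators of $s_0$. Otherwise it gets the label $\mn{child}$, is linked to its
parent, and gets the label $\mn{done}$, which no operator acts on. Up to
labels, the generated structure therefore consists of
\begin{itemize}
\item the database $\Dmc$,
\item for each element $d$ and each $\exists r.C\in t_d$, a new element $d'$
with $C\in t_{d'}$ and the fact $r(d,d')$, and
\item the $t_d$-facts of each element $d$.
\end{itemize}
Conversely, every such choice of types arises from a derivation, provided that
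the types of the constants fit their leaves.

\begin{lemma}\label{lem:alci}
$\Dmc,\Omc\not\models q$ iff $X_{s_0}$ generates a structure that avoids $F$.
\end{lemma}

\begin{proof}
Let $\Imc$ be generated by $X_{s_0}$ and avoid $F$. We show by induction on $C$
that $C\in t_d$ implies $d\in C^\Imc$. For $C=A$, the fact $A(d)$ is a
$t_d$-fact. For $C=\neg A$, it is neither a $t_d$-fact nor, by the fitting
condition, a fact of $\Dmc$. Conjunctions and disjunctions follow from the
definition of a type. For $C=\exists r.C'$, the new element $d'$ is a witness.
For $C=\forall r.C'$, every $r$-successor of $d$ has $C'$ in its type, because
$\Imc$ avoids~\eqref{eq:edge}. As every type contains $C_0$, the structure
$\Imc$ is a model of $\Dmc$ and $\Omc$. It does not satisfy $q$.

Conversely, let $\Jmc$ be a model of $\Dmc$ and $\Omc$ with
$\Jmc\not\models q$. Interpret $A_C$ as $C^\Jmc$ and $\overline A_C$ as its
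complement. Then $\Jmc$ satisfies no pattern in $F$. We choose a derivation
from the top down, together with a map $h$ from its elements to $\Jmc$, always
taking $t_d=\{C\in\mn{sub}\mid h(d)\in C^\Jmc\}$. For a constant $c$, put
$h(c)=c$; then $t_c$ fits its leaf. For the element $d'$ created for
$\exists r.C\in t_d$, let $h(d')$ be an $r$-successor of $h(d)$ in $C^\Jmc$.
Ignoring labels, $h$ is a homomorphism from the generated structure to $\Jmc$.
Since $F$ uses no labels, the generated structure avoids $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alci}]
By Lemmas~\ref{lem:elim} and~\ref{lem:alci}, it remains to find a small closed
set. Let $P$ consist of
\begin{enumerate}
\item the patterns~\eqref{eq:edge}, and the patterns $\{A_C(x),L_i(x)\}$ and
$\{\overline A_C(y),L_i(y)\}$ for all $C\in\mn{sub}$ and all labels $i$;
\item for each CQ $p$ in $q$, all connected patterns made of some atoms of $p$
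and at most one label atom for each variable of $p$.
\end{enumerate}
Rewriting only removes role atoms and adds or changes label atoms, so the
second group is closed. The first group is closed because a
pattern~\eqref{eq:edge} acquires labels only when it loses its role atom, and
then it splits into two of the listed one-variable patterns. With $k+3$ labels,
$P$ has at most $O(|\Omc|\cdot k)+m\cdot2^\ell\cdot(k+4)^v$ patterns, each of
size $O(\ell)$. Since $v\le\ell$, Lemma~\ref{lem:elim} applies with
$N=O(|\Omc|\cdot k)+m\cdot2^{O(\ell)}\cdot k^v$.

For an AQ, we have $m=v=1$ and $\ell=O(1)$. For a UCQ, we have
$m,\ell,v\le|q|$. This gives the two special cases.
\end{proof}

\subsection{\texorpdfstring{\GF}{GF2} with AQs}\label{sec:gf}

\begin{theorem}\label{thm:gf}
Given a $k$-expression for $\Dmc$, an OMQ $(\Omc,q)\in(\GF,\mathrm{AQ})$ can be
evaluated on $\Dmc$ in time $2^{2^{O(|\Omc|)}\cdot k^2}\cdot|\Dmc|$.
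\end{theorem}

It suffices to decide whether $\Dmc$ and $\Omc$ have a common model. Indeed,
$A(c)$ is entailed iff no model remains after adding $E(c)$ and
$\forall x\,(E(x)\rightarrow\neg A(x))$, with $E$ fresh. We reduce this
question to Theorem~\ref{thm:alci}, with CQs in two variables.

Let $\Phi$ contain the subformulas of $\Omc$ with at most one free variable,
and the atoms $A(x)$ and $r(x,x)$ for all names $A,r$ in $\Omc$. The
\emph{1-type} of an element $d$ is the set of formulas in $\Phi$ that hold when
their free variable, if any, is set to $d$. Consider triples $(t,M,t')$, where
$t,t'\subseteq\Phi$ and $M$ is a set of atoms built from $x,y$ and names in
$\Omc$. There are $2^{O(|\Omc|)}$ of them. A triple is \emph{realizable} if
some model of $\Omc$ has elements $d,d'$, possibly equal, that have 1-types
$t,t'$ and satisfy $M$ when substituted for $x,y$.

Using a fresh role name as the guard for $x,y$, realizability is the
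satisfiability of a \GF{} sentence of size polynomial in $|\Omc|$. By
Gr\"adel's theorem~\cite{Graedel}, the satisfiability of a \GF{} sentence
$\varphi$ can be decided in time $2^{\mn{poly}(|\varphi|)}$. In time
$2^{\mn{poly}(|\Omc|)}$ we can thus construct, with fresh concept names $A_t$,
\[
\Omc'=\Bigl\{\top\sqsubseteq\bigsqcup_{t\subseteq\Phi}A_t\Bigr\},
\qquad
q'=\bigvee_{(t,M,t')\text{ not realizable}}
 \exists x\exists y\,\Bigl(A_t(x)\wedge\bigwedge M\wedge A_{t'}(y)\Bigr).
\]

\begin{lemma}\label{lem:gf}
$\Dmc$ and $\Omc$ have a common model iff $\Dmc,\Omc'\not\models q'$.
\end{lemma}

\begin{proof}
Given a common model, interpret each $A_t$ as the set of elements of 1-type
$t$. The result satisfies $\Omc'$ and falsifies $q'$.

Conversely, take a model of $\Dmc$ and $\Omc'$ that falsifies $q'$, and choose
for each constant $c$ a set $t_c$ such that $c$ satisfies $A_{t_c}$. We ignore
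the facts of $\Dmc$ whose names do not occur in $\Omc$, as they can be added at
the end. For constants $c,c'$, possibly equal, let $M$ be the set of atoms that
hold of $(c,c')$ in $\Dmc$. Then $(t_c,M,t_{c'})$ is realizable. If $c\ne c'$,
it is realized by distinct elements: equality guards can be eliminated by
substitution, so duplicating an element does not affect \GF{} formulas.

After renaming elements, we obtain for each set $S$ of one or two constants a
model $\Imc_S$ of $\Omc$ that contains the facts of $\Dmc$ on $S$ and gives
each $c\in S$ the 1-type $t_c$. Call these models \emph{pieces}, and let the
elements of $\Imc_S$ outside $S$ be private to it. Two distinct pieces then
share at most one element, and they agree on its 1-type. All pieces also agree
on the sentences in $\Phi$, because any two sets $t_c,t_{c'}$ are realized in a
common piece.

Let $\Imc$ be the union of the pieces. It contains $\Dmc$. To see that it
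satisfies $\Omc$, we show by induction that every subformula $\varphi$ of
$\Omc$ has the same truth value in $\Imc$ as in $\Imc_S$, for every $S$ and
every assignment into $\Imc_S$. For atoms, this holds because 1-types record
concept names and loops, and no two pieces share two elements. Boolean
connectives are immediate. Let $\varphi=\exists\bar y\,(\alpha\wedge\psi)$. A
witness in $\Imc_S$ is a witness in $\Imc$ by induction. For a witness in
$\Imc$, the values of the variables of the guard $\alpha$ all lie in one piece
$\Imc_{S'}$, so $\varphi$ holds in $\Imc_{S'}$ by induction. Now
$\varphi\in\Phi$, and its free variable, if any, has its value in both $\Imc_S$
and $\Imc_{S'}$. These pieces therefore agree on $\varphi$.
\end{proof}

Theorem~\ref{thm:gf} follows by applying Theorem~\ref{thm:alci} to
$(\Omc',q')$, where $|\Omc'|$ and $m$ are $2^{O(|\Omc|)}$, $\ell=O(|\Omc|)$,
and $v=2$.

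\section{Lower Bounds}

ETH~\cite{IP} asserts that, for some $\delta>0$, 3SAT on $n$ variables cannot
be solved in time $O(2^{\delta n})$. It therefore implies the hypothesis of the
following theorem.

\begin{theorem}\label{thm:lower}
Suppose that 3SAT on $n$ variables cannot be solved in time $2^{n^{o(1)}}$.
Then no algorithm evaluates OMQs $Q$ in time
$2^{2^{o(|Q|)}}\cdot\mn{poly}(|\Dmc|)$ in either of the following cases:
\begin{enumerate}
\item $(\GF,\mathrm{AQ})$ on databases of cliquewidth~2;
\item $(\ALC,\mathrm{CQ})$ on databases of cliquewidth~2 and treewidth~1.
\end{enumerate}
This remains true if a 2-expression is supplied.
\end{theorem}

Let $\varphi$ be a 3CNF formula with $n$ variables and $m$ clauses
$\lambda_{j,1}\vee\lambda_{j,2}\vee\lambda_{j,3}$, where $2\le m\le(2n)^3$. In
each case, we construct in polynomial time an OMQ of size $O(\log n)$ that is
entailed iff $\varphi$ is unsatisfiable. This suffices, since
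$2^{2^{o(\log n)}}=2^{n^{o(1)}}$.

Let $b=\lceil\log_2 n\rceil+1$. Give the literals distinct strings
$w\in\{0,1\}^b$ so that complementary literals get bitwise complementary
strings $w$ and $\bar w$. For a literal $\lambda$ with string $w$, let
$S(\lambda)\subseteq\{1,\dots,2b\}$ be the set of positions of ones in the
concatenation $w\bar w$. Each of these sets has $b$ elements, so
\begin{equation}\label{eq:code}
S(\lambda)\cup S(\mu)=\{1,\dots,2b\}
\quad\text{iff}\quad\lambda\text{ and }\mu\text{ are complementary.}
\end{equation}
We take one constant $c_j$ per clause and store on it the codes of its three
literals. The ontology makes it copy one of them to the concept names
$A_1,\dots,A_{2b}$:
\begin{align*}
\Dmc_0&=\{K(c_j)\mid j\le m\}\cup
 \{B_{h,i}(c_j)\mid j\le m,\ h\le3,\ i\in S(\lambda_{j,h})\},\\
\Omc_0&=\Bigl\{\top\sqsubseteq\bigsqcup_{h=1}^{3}\ \bigsqcap_{i=1}^{2b}
 (\neg B_{h,i}\sqcup A_i)\Bigr\}.
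\end{align*}
A \emph{clash} in a model is a pair of constants $c_j,c_{j'}$, possibly equal,
such that every $A_i$ holds of at least one of them.

\begin{lemma}\label{lem:clash}
If $\varphi$ is unsatisfiable, then every model of $\Dmc_0$ and $\Omc_0$ has a
clash. If $\varphi$ is satisfiable, then adding suitable facts $A_i(c_j)$ to
$\Dmc_0$ gives a model of $\Omc_0$ without a clash.
\end{lemma}

\begin{proof}
In any model, each clause $j$ has a literal $\lambda_j$ such that $A_i(c_j)$
holds for all $i\in S(\lambda_j)$. If $\varphi$ is unsatisfiable, two of these
literals are complementary, and~\eqref{eq:code} gives a clash. If $\varphi$ has
a satisfying assignment, choose a true literal $\lambda_j$ in each clause and
add exactly the facts $A_i(c_j)$ with $i\in S(\lambda_j)$. By~\eqref{eq:code},
there is no clash.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For Point~1, add to $\Dmc_0$ the facts $r(c_j,c_{j'})$ for all $j,j'$. A
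2-expression introduces the constants one at a time, each with its loop and
label~2, links the new constant to label~1 in both directions, and relabels it
to~1. The ontology consists of $\Omc_0$, written in \GF{} with the guard $x=x$,
and the sentence
\[
\forall x\forall y\,\Bigl(r(x,y)\rightarrow
 \bigvee_{i=1}^{2b}\bigl(\neg A_i(x)\wedge\neg A_i(y)\bigr)\Bigr),
\]
which forbids clashes. By Lemma~\ref{lem:clash}, there is a model iff $\varphi$
is satisfiable. So for a fresh concept name $E$, the answer $c_1$ to the AQ
$E(x)$ is entailed iff $\varphi$ is unsatisfiable.

For Point~2, add to $\Dmc_0$ a constant $z$ and, for all $i$ and $j$, the facts
\[
r(c_j,z),\qquad r(z,c_j),\qquad r(c_j,c_j),\qquad A_i(z).
\]
This is a star with a loop at each leaf but none at the center. It has
treewidth~1. A 2-expression labels the leaves~1 and the center~2, and applies
$\alpha^r_{1,2}$ and $\alpha^r_{2,1}$. We use the ontology $\Omc_0$ and the
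Boolean CQ
\[
q=K(x)\wedge K(y)\wedge\bigwedge_{i=1}^{2b}
 \bigl(r(x,u_i)\wedge r(u_i,v_i)\wedge r(v_i,y)\wedge
 A_i(u_i)\wedge A_i(v_i)\bigr).
\]
If $\varphi$ is unsatisfiable, every model has a clash $c,c'$. Map $(x,y)$ to
$(c,c')$. Map $(u_i,v_i)$ to $(c,z)$ if $A_i(c)$ holds, and to $(z,c')$
otherwise. This is a match of $q$.

If $\varphi$ is satisfiable, add to the star the facts from
Lemma~\ref{lem:clash}. The result is a model of $\Omc_0$, since $z$ satisfies
every $A_i$. A match of $q$ would send $x,y$ to leaves $c,c'$, each $u_i$ into
$\{c,z\}$, and each $v_i$ into $\{c',z\}$. As $z$ has no loop, $u_i$ and $v_i$
cannot both go to $z$. Hence every $A_i$ would hold of $c$ or of $c'$, which is
a clash. So $q$ is not entailed.
\end{proof}

Point~2 is stated in~\cite{LSS} for cliquewidth~3. To get exactly this value,
add to the star a disjoint symmetric path on four constants, over a fresh role
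name. This path has cliquewidth~3 and does not affect the reduction.

\section{Bounded Treewidth}

Theorem~7 of~\cite{LSS} evaluates OMQs from $(\GF,\text{UCQ})$, and hence from
$(\ALC,\text{UCQ})$, in time $2^{|\Omc|\cdot k^{O(|q|\log|q|)}}\cdot|\Dmc|$ on
databases of treewidth at most $k$, where $k\ge2$. For \ALC, that paper leaves
open whether a double exponential is needed. Point~2 of
Theorem~\ref{thm:lower} gives a conditional answer.

\begin{corollary}
Unless 3SAT can be solved in time $2^{n^{o(1)}}$, OMQs from
$(\ALC,\mathrm{CQ})$ cannot be evaluated in time
$2^{2^{o(|Q|)}}\cdot\mn{poly}(|\Dmc|)$ on databases of treewidth~1, with loops
allowed.
\end{corollary}

\section{Conclusion}

All three upper bounds come from counting the connected patterns that arise
when a query is pushed down a cliquewidth expression. A universal restriction
contributes $O(k)$ patterns, whereas a CQ or a guarded two-variable formula can
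contribute exponentially many. Under its hypothesis, Theorem~\ref{thm:lower}
shows that the resulting gap in running time is unavoidable.

The method does not cover $(\GF,\text{(U)CQ})$ on bounded cliquewidth, which is
also left open in~\cite{LSS}. The pieces in Lemma~\ref{lem:gf} may add edges
between constants. A CQ can see these edges, but the $k$-expression does not
describe them.

\begin{thebibliography}{99}

\bibitem{Anthropic}
Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint,
Hexagon:2610.00577, October 2026.

\bibitem{BHLS}
F.~Baader, I.~Horrocks, C.~Lutz, and U.~Sattler.
\emph{An Introduction to Description Logic}. Cambridge University Press, 2017.

\bibitem{BCLW}
M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter.
Ontology-based data access: A study through disjunctive Datalog, CSP, and
MMSNP. \emph{ACM Trans.\ Database Syst.}, 39(4), 2014.

\bibitem{Courcelle}
B.~Courcelle. Clique-width of countable graphs: A compactness property.
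\emph{Discrete Math.}, 276, 2004.

\bibitem{CE}
B.~Courcelle and J.~Engelfriet.
\emph{Graph Structure and Monadic Second-Order Logic}.
Cambridge University Press, 2012.

\bibitem{CMR}
B.~Courcelle, J.~A. Makowsky, and U.~Rotics.
Linear time solvable optimization problems on graphs of bounded clique-width.
\emph{Theory Comput.\ Syst.}, 33(2), 2000.

\bibitem{FLOR}
T.~Feller, T.~S. Lyon, P.~Ostropolski-Nalewaja, and S.~Rudolph.
Finite-cliquewidth sets of existential rules: Toward a general criterion for
decidable yet highly expressive querying. In \emph{Proc.\ ICDT}, 2023.
arXiv:2209.02464.

\bibitem{Foucaud}
F.~Foucaud, E.~Galby, L.~Khazaliya, S.~Li, F.~Mc Inerney, R.~Sharma, and
P.~Tale. Problems in NP can admit double-exponential lower bounds when
parameterized by treewidth or vertex cover. arXiv:2307.08149, 2023.

\bibitem{Graedel}
E.~Gr\"adel. On the restraining power of guards.
\emph{J.\ Symb.\ Log.}, 64(4), 1999.

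\bibitem{IP}
R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J.\ Comput.\ Syst.\ Sci.}, 62(2), 2001.

\bibitem{Karp}
R.~M. Karp. Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}. Plenum, 1972.

\bibitem{Lutz}
C.~Lutz. Inverse roles make conjunctive queries hard.
In \emph{Proc.\ DL}, CEUR-WS 250, 2007.

\bibitem{LSS}
C.~Lutz, L.~Sabellek, and L.~Schulze.
Ontology-mediated querying on databases of bounded cliquewidth.
In \emph{Proc.\ KR}, 2022. Theorem numbers refer to arXiv:2205.02190.

\bibitem{Molter}
H.~Molter. Running-time lower bounds under $\mathrm{FPT}\ne\mathrm{W}[1]$.
arXiv:2611.26080, 2026.

\bibitem{OpenAI}
OpenAI. The exponential time hypothesis is false. Preprint,
\url{https://github.com/openai/math}, October 2026.

\bibitem{Pratt}
V.~R. Pratt. Models of program logics. In \emph{Proc.\ FOCS}, 1979.

\end{thebibliography}

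\end{document}
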